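# Asymptotic Expansions over Convex Sets for Stochastic Programs with Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Summary:** The solution of a sampled stochastic program with equality constraints lies on the constraint manifold. We ask for which constraints an asymptotic expansion of its distribution, carried by this manifold, holds uniformly over the convex subsets of the decision space. For real-analytic constraints with linearly independent gradients the answer is geometric. Expansions of every order hold for all smooth non-degenerate programs satisfying consistency, moment and CRAMÉR conditions if and only if the feasible set is saddle-shaped. This means that almost no feasible point near the solution has a non-trivial local supporting hyperplane. Under a second-order saddle condition the normal approximation has error $O(n^{-1/2})$, even for discrete data. On a sphere the error can tend to one although the data have a bounded density. The main tool is a uniform estimate for the boundaries that convex sets cut out of an analytic manifold.

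**AMS Subject Classification:** Primary: 90 C 15; Secondary: 62 E 17, 52 A 20, 32 B 20

**Key words:** stochastic programming, equality constraints, Edgeworth expansion, convex sets, saddle surfaces.

## 1. Introduction

This paper studies how the curvature of the feasible set affects the normal approximation for solutions of stochastic programs. We consider

$$(P)\quad \min_{x\in\Gamma} Ef(x,Z),\qquad\qquad (P_n)\quad \min_{x\in\Gamma}\frac1n\sum_{i=1}^n f(x,Z_i),$$

where $Z_1,Z_2,\dots$ are independent copies of $Z$. Let $x_0$ solve $(P)$, and let $x_n$ be a solution of $(P_n)$ that is a measurable function of the sample.

Throughout, $\Gamma\subset R^p$ is closed and is described near $x_0$ by equations $g_1(x)=\dots=g_q(x)=0$, $q<p$. The $g_i$ are real-analytic, and their gradients at $x_0$ are linearly independent. Put $d=p-q$, and let the columns of the $p\times d$ matrix $J$ be an orthonormal basis of the tangent space at $x_0$. Then $w=J^T(x-x_0)$ is a chart of $\Gamma$, whose inverse we call $\Psi$. We fix an open ball $U\subset R^d$ about $0$, of radius at most $1$, so small that $\Psi$ is analytic near $\operatorname{cl}U$ and $\Gamma\cap\operatorname{conv}\Psi(U)=\Psi(U)$. From now on $\Psi$ is regarded as a map on $U$.

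We write $\lambda$ for LEBESGUE measure, $B(w,r)$ for open balls, and $B(r)=B(0,r)$. The letter $c$ denotes positive constants that may change from line to line.

VOGEL [17, Theorems 4 and 5] stated expansions for the distribution of $\sqrt n(x_n-x_0)$ that are uniform over all convex BOREL subsets of $R^p$. She used ČIBISOV's condition (D) [9], which asks for an absolutely continuous component in a convolution power. Her Theorem 4 needs a modification when $q\ge1$. It contains a non-singular normal density on $R^p$, whereas the limit law is concentrated on the tangent space (AITCHISON and SILVEY [1]).

Inserting this singular limit law does not help. The tangent space is a convex set of full limit measure, and $x_n-x_0$ may miss it almost surely. CAI, YANG and ZHANG [7, Remark 3.7] point out this obstruction for stochastic approximation, and they state their BERRY–ESSEEN bound for the tangent coordinates only. In these coordinates the unconstrained theory is available. BHATTACHARYA and GHOSH [2] obtained expansions under CRAMÉR's condition, which is weaker than (D), and SHAO and ZHANG [16] obtained the rate $n^{-1/2}$. In $R^p$, however, convex sets of tangent coordinates correspond only to convex cylinders.

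We keep all convex sets and let the approximation live on $\Gamma$. Given a centred non-singular normal density $\varphi$ on $R^d$ and polynomials $Q_j$, put

$$\nu_{n,k}(M)=\int_{\sqrt n\,\Psi^{-1}(M)}\Big[1+\sum_{j=1}^{k-1}n^{-j/2}Q_j(y)\Big]\varphi(y)\,dy,\qquad \Delta_{n,k}=\sup_M\big|P\{x_n\in M\}-\nu_{n,k}(M)\big|.$$

Here $M$ runs through the convex BOREL subsets of $R^p$. This class is invariant under $x\mapsto\sqrt n(x-x_0)$, so $x_n$ need not be normalized. Our question is: *for which feasible sets is it true that*

$$\Delta_{n,k}=o\big(n^{-(k-1)/2}\big)\ ?\tag{1}$$

Call $w\in U$ a *support point* if some non-constant function $u^T\Psi$, $u\in R^p$, has a local maximum at $w$. Let $S$ be the set of support points.

* $\Gamma$ is *saddle-shaped* at $x_0$ if $\lambda(S\cap B(r))=0$ for some $r>0$.
* $\Gamma$ is *strictly saddle-shaped* at $x_0$ if every non-constant function $u^T\Psi$ that is stationary at $0$ has an indefinite Hessian there.

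The second property implies the first. It holds in particular if

$$H(\pi)=J^T\sum_{i=1}^q\pi_i\nabla^2g_i(x_0)\,J$$

is indefinite for all $\pi\ne0$. Examples are the bilinear constraint $x_3=x_1x_2$ and the rectangular matrices of a fixed positive, non-maximal rank. A sphere is not saddle-shaped.

We shall prove that (1) holds for every $k$ on saddle-shaped sets, under the assumptions of consistency, smoothness, moments, non-degeneracy and CRAMÉR's condition listed in Theorem 2. On strictly saddle-shaped sets we also obtain $\Delta_{n,1}=O(n^{-1/2})$ without CRAMÉR's condition. On every set that is not saddle-shaped, (1) fails for large $k$ for a program that satisfies all these assumptions and even (D) (Theorem 3). Section 4 gives the corresponding results for estimated parameters and fixed constraints.

Uniformity over a class of sets is governed by the size of their boundaries; for convex sets see RANGA RAO [15] and ELKER, POLLARD and STUTE [11]. The main task is therefore to show that convex sets cut only small boundaries out of a saddle-shaped manifold (Theorem 1). These boundaries can be fractal. We reduce their estimation to a problem of SÁRKÖZY type for variable curves. For translates of a fixed curve, such problems were treated by KUCA, ORPONEN and SAHLSTEN [12] and by BRUCE and PRAMANIK [6].

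## 2. Traces of Convex Sets

For a convex set $M\subset R^p$ put

$$\partial_M=U\cap\operatorname{bd}\Psi^{-1}(M),\qquad \partial_M^\varepsilon=\{w\in U\mid \operatorname{dist}(w,\partial_M)<\varepsilon\}.$$

**Theorem 1:** (i) *There are $c>0$ and $\alpha\in(0,1]$ such that for all convex $M$ and all $\varepsilon>0$*
$$\lambda(\partial_M^\varepsilon\setminus S)\le c\,\varepsilon^\alpha .$$

(ii) *If $\Gamma$ is strictly saddle-shaped at $x_0$, there are $c,r>0$ such that $S\cap B(r)=\emptyset$ and*
$$\lambda(\partial_M^\varepsilon\cap D)\le c\,\varepsilon\varrho^{d-1}$$
*for all convex $M$ and all balls $D\subset B(r)$ of radius $\varrho\ge\varepsilon$.*

One cannot always take $\alpha=1$ in (i), even if $S$ is empty.

**Example 1:** The first four moments of a normal distribution with mean $\mu$ and variance $v$ satisfy

$$x_3=3x_1x_2-2x_1^3,\qquad x_4=3x_2^2-2x_1^4 .$$

Let $\Gamma$ be this surface and $x_0=(0,1,0,3)$. In the coordinates $(\mu,v)$, affine functions of $x$ are polynomial solutions of the heat equation. The strong maximum principle shows that $S=\emptyset$. For fixed $(\mu',v')$ the function

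$$(\mu-\mu')^4+6(\mu-\mu')^2(v-v')+3(v-v')^2$$

is affine in $x$. It is non-negative when $(\mu-\mu')^2\le|v-v'|/2$, but it takes negative values arbitrarily close to $(\mu',v')$. Take a graph $\mu=\mu(v)$ any two points of which satisfy this inequality, and let $M$ be the convex hull of the corresponding part of $\Gamma$. Then the whole graph lies in the boundary of $M\cap\Gamma$ relative to $\Gamma$. Such HÖLDER graphs can have dimension $3/2$, and they serve as counterexamples in [12] as well. Hence $\alpha\le1/2$.

The proof of Theorem 1 rests on the following lemma.

**Lemma 1:** *For all positive integers $d,L$ there are an integer $\kappa$ and $c,\beta>0$ with the following property. Let $\gamma(w,t)=w+\sum_{j=1}^La_j(w)t^j$, where the $a_j:R^d\to R^d$ are smooth and their derivatives of orders $0,\dots,\kappa$ are bounded by $1$. Let $0<\tau<1$, and let $F\subset B(1)$ be a BOREL set with*

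$$\|\gamma(w,t)-w'\|\ge\tau^L\qquad\text{for all } w,w'\in F,\ \ \tau^2\le t\le\tau .$$

*Then $\lambda(F)\le c\tau^\beta$.*

We use the smoothing theorem of CHRIST, NAGEL, STEIN and WAINGER [8, Sections 8 and 20]. Suppose that smooth vector fields $Y_1,\dots,Y_L$ and their iterated brackets span the tangent space at a point $v_0$. Then there is an $s>0$ such that

$$T\phi(v)=\int\phi\Big(\exp\Big(\sum_jt^jY_j\Big)v\Big)\zeta(v,t)\,dt$$

maps $L^2$ boundedly into the SOBOLEV space $H^s$, for every smooth $\zeta$ supported sufficiently close to $(v_0,0)$. The passage to a free nilpotent group below also follows [8]. The idea of renormalizing a box of maximal weighted density comes from [12].

**Proof.** *Step 1: The model group.* Take the free LIE algebra on $Y_1,\dots,Y_L$, give $Y_j$ the weight $j$, and factor out the brackets of weight greater than $L$. With the CAMPBELL–HAUSDORFF product the quotient becomes a group $G\cong R^m$. Here $v^{-1}=-v$, and $\lambda$ is invariant under left and right translations.

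Choose a basis of brackets that contains $Y_1$, with coordinates $v_I$ of weight $|I|$. The dilations $r\circ v=(r^{|I|}v_I)_I$ are automorphisms. Put

$$|v|=2\sum_I|v_I|^{1/|I|},\qquad G_r=\{v\mid |v|<r\},\qquad \xi(t)=\sum_jt^jY_j .$$

Then $G_r=G_r^{-1}$, $\lambda(G_r)=r^Q\lambda(G_1)$ with $Q\ge1$, and $r\circ\xi(t)=\xi(rt)$. The $Y_1$-coordinate is additive, so $v$ and $v\xi(t)$ cannot both lie in $G_1$ if $t\ge1$.

Let $T\phi(v)=\int\phi(v\xi(t))\zeta(v,t)\,dt$, where $\zeta\ge0$ is smooth, is not identically zero, and vanishes for $t\le t_1$ with some $t_1>0$. The adjoint of $T$ has the same form, with $-\xi(t)$ in place of $\xi(t)$. We take the support of $\zeta$ so close to $(0,0)$ that $v,v\xi(t)\in G_1$ on it and that the smoothing theorem applies to both operators. By duality and interpolation, $T$ maps $H^{-\sigma}$ boundedly into $H^\sigma$ for some $\sigma\in(0,1/2)$.

*Step 2.* We claim that there is a $\beta\in(0,1)$ such that $\langle\phi,T\phi\rangle>0$ for every bounded BOREL function $\phi\ge0$ with these properties:

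* $\phi$ vanishes outside $G_1$ and has mean value $1$ over $G_1$;
* $\phi$ has mean value at most $r^{-\beta}$ over every set $vG_r$, $0<r\le1$.

Otherwise there are counterexamples $\phi_i$ with exponents $\beta_i\to0$. Along a subsequence, $\phi_i\,d\lambda$ converges weakly to a measure $\mu$ of mass $\lambda(G_1)$ on $\operatorname{cl}G_1$. It satisfies $\mu(vG_r)\le\lambda(G_r)$ for all $v$ and $r\le 1$. As $r\to0$, the measures with densities $v\mapsto\mu(vG_r)/\lambda(G_r)$ converge weakly to $\mu$. Hence $\mu\le\lambda$, and so $\mu$ has the density $1_{G_1}$.

Let $D$ be a Euclidean ball of radius $r\le1$ that meets $G_1$. For $v\in D$ the set $vG_r$ lies in the concentric ball $D'$ of radius $cr$. FUBINI's theorem gives

$$\int_D\phi_i\le\int_{D'}\Big(\frac1{\lambda(G_r)}\int_{vG_r}\phi_i\Big)dv\le c\,r^{m-\beta_i}.$$

So the energies $\iint\phi_i(v)\phi_i(v')\|v-v'\|^{\sigma-m}\,dv\,dv'$ are bounded once $\beta_i<\sigma/2$. Consequently $(\phi_i)$ is bounded in $H^{-\sigma/2}$, and by RELLICH's theorem $\phi_i\to1_{G_1}$ in $H^{-\sigma}$. This yields the contradiction

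$$0=\langle\phi_i,T\phi_i\rangle\to\langle1_{G_1},T1_{G_1}\rangle=\iint\zeta>0 .$$

*Step 3.* Let $A\subset G_1$ be a BOREL set that contains no pair $v,\ v\xi(t)$ with $\tau\le t\le1$. We show that

$$\lambda(A)\le(\tau/t_1)^\beta\lambda(G_1).\tag{2}$$

Assume $\lambda(A)>0$ and consider $\Theta(v,r)=r^\beta\lambda(A\cap vG_r)/\lambda(G_r)$. This function is continuous and is at most $\min(r^\beta,r^{\beta-Q})$. For bounded $r$ it vanishes when $v$ is large. So it attains its maximum at some $(v_0,r_0)$.

Let $\phi$ be the indicator of $\{v\in G_1\mid v_0(r_0\circ v)\in A\}$, normalized to mean value $1$ over $G_1$. By maximality, $\phi$ has the properties in Step 2. Hence $A$ contains a pair $v,\ v\xi(r_0t)$ with $t\ge t_1$, which forces $r_0t_1<\tau$. Now (2) follows from $\lambda(A)/\lambda(G_1)=\Theta(0,1)\le\Theta(v_0,r_0)\le r_0^\beta$.

*Step 4: Return to $R^d$.* Comparison of TAYLOR coefficients in $t$ determines vector fields $X_1,\dots,X_L$ with $\gamma(w,t)=\exp(\sum t^jX_j)w+O(t^{L+1})$. Their components are universal polynomials in the $a_j$ and their derivatives. Let $v\mapsto X_v$ be the linear map that sends each bracket of the $Y_j$ of weight at most $L$ to the same bracket of the $X_j$. Write $w\cdot v=\exp(X_v)w$. With the CAMPBELL–HAUSDORFF formula [8, Corollary 3.3] we have

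$$\gamma(w,t)=w\cdot\xi(t)+O(t^{L+1}),\qquad (w\cdot v)\cdot v'=w\cdot(vv')+O\big((|v|+|v'|)^{L+1}\big).\tag{3}$$

Both errors are TAYLOR remainders that involve finitely many derivatives of the $a_j$. For large $\kappa$ their constants therefore depend only on $d$ and $L$.

It suffices to consider small $\tau$. Put $A_w=\{v\in G_\tau\mid w\cdot v\in F\}$. If $v,v\xi(t)\in A_w$ with $\tau^2\le t\le\tau$, then (3) gives

$$\|\gamma(w\cdot v,t)-w\cdot(v\xi(t))\|\le c\tau^{L+1}<\tau^L,$$

contrary to the hypothesis. Thus (2) applies to $\tau^{-1}\circ A_w$, and $\lambda(A_w)\le c\tau^\beta\lambda(G_\tau)$. For $v\in G_\tau$ the diffeomorphism $w\mapsto w\cdot v$ differs from the identity by $O(\tau)$ in $C^1$. Therefore

$$\tfrac12\lambda(F)\lambda(G_\tau)\le\int_{G_\tau}\lambda\{w\in B(2)\mid w\cdot v\in F\}\,dv=\int_{B(2)}\lambda(A_w)\,dw\le c\tau^\beta\lambda(G_\tau).\qquad\blacksquare$$

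In what follows, *definable* means globally subanalytic. The map $\Psi$ is definable, and so is everything obtained from it by first-order formulas, for instance $S$. We use these standard facts [4], [10].

**(F1)** A definable family of non-empty sets has a definable selection. The number of connected components is bounded in a definable family.

**(F2)** A definable function on an open set is continuous on an open dense definable subset. A definable subset of $R^d$ without interior points has dimension less than $d$, and so has the boundary of any definable set. If a definable set of dimension less than $d$ is bounded, its $\varrho$-neighbourhood has measure $O(\varrho)$.

**(F3)** A positive definable function of $t$ lies between $t^K$ and $t^{-K}$ for some $K$ and all small $t>0$.

**(F4)** (PUISEUX's theorem with parameters [14], see also [13].) Let $O$ be open, bounded and definable, and let $y:O\times(0,1)\to R$ be bounded and definable. Then there are an integer $m\ge1$ and an open dense definable set $O'\subset O$ such that $y(w,t^m)$ extends analytically across $t=0$ near each point of $O'\times\{0\}$.

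Let $\ell\ge1$ be a LIPSCHITZ constant of $\Psi$. Let $x_0+V$ be the affine hull of $\Psi(U)$, and let $V_1$ be the unit sphere of $V$. By analyticity, no function $u^T\Psi$ with $u\in V_1$ is constant on an open set. In the definition of $S$ we may take $u\in V_1$.

**Proof of Theorem 1.** If $w\in\partial_M$, then $\Psi(w)$ is a boundary point of $M\cap(x_0+V)$ relative to $x_0+V$. A supporting hyperplane yields $u\in V_1$ with

$$u^T\Psi(w')\le u^T\Psi(w)\qquad\text{for all }w'\in\partial_M.\tag{4}$$

(i) *Step 1: Arcs that surround a point.* Let $w\in U\setminus S$ and $0<t<1$. Then $\Psi(w)$ is an interior point of $\operatorname{conv}\Psi(U\cap B(w,t))$ relative to $x_0+V$. By STEINITZ's theorem, $2p$ points of $\Psi(U\cap B(w,t))$ suffice for this. So there are $y_1,\dots,y_{2p}\in U\cap B(w,t)$ with

$$\delta:=\min_{u\in V_1}\max_i\,u^T(\Psi(y_i)-\Psi(w))>0 .$$

By (F1) we may take the $y_i$, and with them $\delta$, to be definable functions of $(w,t)$.

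Let $O$ be the interior of $U\setminus S$. If it is empty, the assertion follows from (F2). Otherwise we replace $O$ several times by an open dense definable subset. By (F4), the functions $y_i(w,t^m)$ and $\delta(w,t^m)$ are then analytic at $t=0$. On each component of $O$ we remove the zeros of the first TAYLOR coefficient of $\delta(w,t^m)$ that does not vanish identically. After this, $\delta(w,t^m)$ vanishes at $t=0$ to an order less than a fixed integer $N$.

Let $\gamma_i(w,t)=w+\sum_{j=1}^Na_{ij}(w)t^j$ be the TAYLOR polynomial of $y_i(w,t^m)$. The $a_{ij}$ are analytic and definable on $O$. The truncation error is $O(t^{N+1})$. Hence there is a definable $t_0(w)\in(0,1]$ such that, for $0<t<t_0(w)$, all $\gamma_i(w,t)$ lie in $U$ and

$$\max_i\,u^T\big(\Psi(\gamma_i(w,t))-\Psi(w)\big)\ge t^N\qquad\text{for all }u\in V_1.\tag{5}$$

We may assume that $t_0$ is continuous on $O$.

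*Step 2: Removal of the singular set.* The compact set $N_0=\operatorname{cl}(U\setminus S)\setminus O$ has dimension less than $d$ and contains $\operatorname{bd}O$. The sets $O_\varrho=\{w\in O\mid\operatorname{dist}(w,N_0)\ge\varrho\}$ are compact, and (F2) gives

$$\lambda\big((U\setminus S)\setminus O_\varrho\big)\le c\varrho.\tag{6}$$

Let $\kappa$ and $\beta$ be given by Lemma 1 for $L=3N+1$. By (F3), the function $1/t_0$ and the derivatives of the $a_{ij}$ up to order $\kappa$ are bounded on $O_{\varrho/2}$ by a fixed power of $1/\varrho$. Let $\chi_\varrho$ be a smooth function that equals $1$ on $O_\varrho$, is supported in $O_{\varrho/2}$, and has derivatives of order $j$ of size $O(\varrho^{-j})$.

It follows that there is a $K$ with the following property. For small $\tau$ and $\varrho=\tau^{1/K}$ we have $t_0>\tau$ on $O_\varrho$, and the coefficients of

$$\tilde\gamma_i(w,s)=w+\sum_{j=1}^N\tau^j\chi_\varrho(w)a_{ij}(w)s^j$$

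satisfy the bounds required in Lemma 1. On $O_\varrho$ we have $\tilde\gamma_i(w,s)=\gamma_i(w,\tau s)$.

*Step 3: One arc works over a long range of scales.* For $w\in O$ and $u\in V_1$ put

$$T_i(w,u)=\big\{t\in(0,t_0(w))\ \big|\ u^T\big(\Psi(\gamma_i(w,t))-\Psi(w)\big)\ge t^N\big\}.$$

By (5) these $2p$ sets cover $(0,t_0(w))$. By (F1) they have at most $b$ boundary points altogether, where $b$ does not depend on $(w,u)$. Put $\tau_l=\tau^{4^l}$ and $I_l=[\tau_l^3,\tau_l]$ for $l=0,\dots,b$. These $b+1$ intervals are disjoint, so one of them contains none of the boundary points. Hence for every $w\in O_\varrho$ and $u\in V_1$ there are $i$ and $l$ with $I_l\subset T_i(w,u)$.

It suffices to treat small $\varepsilon$. Define $\tau$ by $\tau_b^{3N}=4\ell\varepsilon$. Let $w\in\partial_M^\varepsilon\cap O_\varrho$. Applying (4) at a point of $\partial_M$ within distance $\varepsilon$ of $w$, we find $u\in V_1$ with $u^T(\Psi(w')-\Psi(w))\le2\ell\varepsilon$ for all $w'\in\partial_M^\varepsilon$. Choose $i$ and $l$ as above. For $t\in I_l$ and $w'\in\partial_M^\varepsilon$ we get

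$$u^T\big(\Psi(\gamma_i(w,t))-\Psi(w')\big)\ge\tau_l^{3N}-2\ell\varepsilon\ge\tfrac12\tau_l^{3N}.$$

For $\tau\le1/(2\ell)$ this implies

$$\|\gamma_i(w,t)-w'\|\ge\tau_l^{L}\qquad\text{for all }t\in I_l,\ w'\in\partial_M^\varepsilon.\tag{7}$$

Let $F_{il}$ be the set of $w\in\partial_M^\varepsilon\cap O_\varrho$ that satisfy (7). These sets are relatively closed in $\partial_M^\varepsilon\cap O_\varrho$ and cover it. If $\tau_l^2\le s\le\tau_l$, then $\tau s\in I_l$. So Lemma 1, applied to $\tilde\gamma_i$ and $\tau_l$, gives $\lambda(F_{il})\le c\tau^\beta$. Together with (6),

$$\lambda(\partial_M^\varepsilon\setminus S)\le c\,(\tau^{1/K}+\tau^\beta).$$

Since $\tau$ is a fixed power of $4\ell\varepsilon$ and no constant depends on $M$, (i) is proved.

(ii) For each $u\in V_1$, some first or second directional derivative of $u^T\Psi$ at $0$ is positive. By compactness of $V_1$ there are $r>0$ and $\theta\in(0,1/2)$, with $B(2r)\subset U$, such that every $u\in V_1$ has a unit vector $e$ with one of the following properties:

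* the first derivative of $u^T\Psi$ in every direction $v\in B(e,2\theta)$ is positive throughout $B(2r)$;
* the second derivative in every such direction is positive throughout $B(2r)$.

Let $w\in B(2r)$. In both cases there is a ball of radius $\theta$, contained in $B(2)$, whose elements $v$ satisfy

$$u^T\Psi(w+tv)>u^T\Psi(w)\qquad\text{whenever } t>0,\ w+tv\in B(2r).$$

In the second case we take this ball inside $B(e,2\theta)$ or $B(-e,2\theta)$, in the half-space where the first derivative at $w$ is non-negative. In particular, $w\notin S$.

Fix finitely many balls $D_1,\dots,D_m$ of radius $\theta/2$ such that every ball of radius $\theta$ in $B(2)$ contains one of them. Using the vector $u$ from (4), we assign one of these balls to each $w\in\partial_M\cap B(2r)$. By (4), the difference of two points with the same ball $D_i$ never lies in the open cone spanned by $D_i$. Thus $\partial_M\cap B(2r)$ is contained in $m$ LIPSCHITZ graphs over hyperplanes, with constants depending only on $\theta$. This gives the estimate. ■

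## 3. Estimated Distribution Function

We return to $(P)$ and $(P_n)$ and write $\tilde f(w,z)=f(\Psi(w),z)$. A random vector $W$ satisfies *CRAMÉR's condition* if $\limsup_{\|t\|\to\infty}|Ee^{it^TW}|<1$. The number $\alpha$ is that of Theorem 1.

**Theorem 2:** *Let $k,K\ge2$ be integers, and suppose that:*

(A 2.1) *$P\{\|x_n-x_0\|\ge\varepsilon\}=o(n^{-(k-1)/2})$ for every $\varepsilon>0$.*

(A 2.2) *On a fixed neighbourhood of $0$, the function $\tilde f(\cdot,z)$ is $K+2$ times continuously differentiable. Its derivatives of orders $1,\dots,K+2$ are bounded there by a function $R(z)$ with $ER(Z)^{k+1}<\infty$.*

(A 2.3) *The matrix $A=E\nabla^2\tilde f(0,Z)$ and the covariance matrix $\Sigma$ of $\nabla\tilde f(0,Z)$ are non-singular.*

(A 2.4) *The derivatives of $\tilde f(\cdot,Z)$ at $0$ of orders $1,\dots,K$ are affine functions of a vector $\psi(Z)$ that has $k+1$ finite moments and satisfies CRAMÉR's condition.*

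*Let $\varphi$ be the density of $N(0,A^{-1}\Sigma A^{-1})$. Then the following statements hold with suitable polynomials $Q_j$.*

(i) *If $K\ge(d+k-1)/\alpha$, then*
$$\Delta_{n,k}\le c\,n^{d/2}\lambda\big(S\cap B(n^{-1/2}\log^2n)\big)+o\big(n^{-(k-1)/2}\big).$$
*In particular, (1) then holds if $\Gamma$ is saddle-shaped at $x_0$.*

(ii) *If $\Gamma$ is strictly saddle-shaped at $x_0$, then (1) holds already for $K=k$.*

(iii) *If $\Gamma$ is strictly saddle-shaped at $x_0$, then* (A 2.1)–(A 2.3) *alone, with $k=K=2$, imply $\Delta_{n,1}=O(n^{-1/2})$.*

For compact $\Gamma$ and a unique solution $x_0$, sufficient moment conditions for (A 2.1) are given in [17, Theorem 1].

We first isolate the probabilistic part of the argument. Put

$$\omega_n(\varepsilon)=n^{d/2}\sup_{M,D}\lambda(\partial_M^\varepsilon\cap D),$$

where $M$ is convex and $D$ runs through the balls of radius $n^{-1/2}$ in $B(n^{-1/2}\log^2n)$.

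**Lemma 2:** *Let $k\ge2$ and $a\ge1$. Let $W_1,W_2,\dots$ be independent, identically distributed vectors in $R^l$ with mean $0$, unit covariance matrix and $k+1$ finite moments, and let $\bar W_n$ be their average. Let $h$ be a $C^\infty$ map from a neighbourhood of $0\in R^l$ into $R^d$, with $h(0)=0$ and $\operatorname{rank}h'(0)=d$. Let $x_n$ be random points of $\Gamma$ such that, outside an event of probability $o(n^{-(k-1)/2})$,*

$$x_n=\Psi(w_n),\qquad\|w_n-h(\bar W_n)\|<c_0n^{-a}.$$

*Let $\varphi$ be the density of $N(0,h'(0)h'(0)^T)$. Then*

$$\Delta_{n,1}\le c\,\omega_n(c/n)+c\,n^{-1/2}.\tag{8}$$

*If $W_1$ satisfies CRAMÉR's condition, there are polynomials $Q_j$ such that*

$$\Delta_{n,k}\le c\,\omega_n(cn^{-a})+o\big(n^{-(k-1)/2}\big).\tag{9}$$

**Proof.** Put $S_n=\sqrt n\,\bar W_n$. Let $\Phi$ be the standard normal law on $R^l$, and let $\Phi_n$ be the EDGEWORTH measure of $S_n$ with $k-1$ correction terms. We quote three results from [3, Section 17, Theorem 13.2 and Theorem 20.1]. The first is

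$$P\{\|S_n\|>\log n\}=o\big(n^{-(k-1)/2}\big).\tag{10}$$

The other two hold uniformly over all BOREL sets $C$, with $(\operatorname{bd}C)^\delta$ denoting the $\delta$-neighbourhood of the boundary:

$$|P\{S_n\in C\}-\Phi(C)|\le cn^{-1/2}+c\sup_y\Phi\big((\operatorname{bd}C)^\delta+y\big),\qquad\delta=cn^{-1/2},\tag{11}$$

and, under CRAMÉR's condition,

$$|P\{S_n\in C\}-\Phi_n(C)|\le o\big(n^{-(k-1)/2}\big)+c\,\Phi\big((\operatorname{bd}C)^\delta\big),\qquad\delta=2e^{-cn}.\tag{12}$$

For a convex BOREL set $M$ put

$$C_M=\{s\mid\|s\|\le\log n,\ h(s/\sqrt n)\in\Psi^{-1}(M)\},\qquad C(\varepsilon)=\{s\mid\|s\|\le\log n,\ h(s/\sqrt n)\in\partial_M^\varepsilon\}.$$

Discard the exceptional event of the hypothesis and the event in (10). If exactly one of the relations $x_n\in M$ and $S_n\in C_M$ holds, then the segment from $w_n$ to $h(\bar W_n)$ meets $\partial_M$. Hence

$$|P\{x_n\in M\}-P\{S_n\in C_M\}|\le P\{S_n\in C(c_0n^{-a})\}+o\big(n^{-(k-1)/2}\big).\tag{13}$$

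The set $C(c_0n^{-a})$, the $\delta$-neighbourhood of its boundary and $(\operatorname{bd}C_M)^\delta$ all lie in

$$C^*=C(\varepsilon^*)\cup\big\{s\ \big|\ \big|\|s\|-\log n\big|\le\delta\big\},\qquad\varepsilon^*=c\,(n^{-a}+\delta n^{-1/2}).$$

Complete $h$ by $l-d$ linear functions to a local diffeomorphism $\tilde h$. The maps $s\mapsto\sqrt n\,\tilde h(s/\sqrt n)$ are bi-LIPSCHITZ on $\{\|s\|\le\log n\}$, uniformly for large $n$. So $C^*$ has measure at most $c(\omega_n(\varepsilon^*)+\delta)$ in every unit cube. Summation over cubes gives

$$\sup_y\Phi(C^*+y)\le c\,(\omega_n(\varepsilon^*)+\delta).$$

For large $n$ we also have $|\Phi_n|\le2\Phi$ on $\{\|s\|\le\log n\}$. Now apply (11) or (12) to $C_M$ and to $C(c_0n^{-a})$. By (13), the right-hand side of (8) bounds $|P\{x_n\in M\}-\Phi(C_M)|$, and that of (9) bounds $|P\{x_n\in M\}-\Phi_n(C_M)|$.

Finally we argue as in [2, Lemma 2.1]. Substitute $(y,y')=\sqrt n\,\tilde h(s/\sqrt n)$ in $\Phi_n(C_M)$ and expand the transformed density in powers of $n^{-1/2}$ up to degree $k-1$. The coefficients are polynomials times a normal density, and the remainder is $O(n^{-k/2}\log^cn)$ in $L^1$. Outside the image of $\{\|s\|\le\log n\}$, the integrals of the coefficients decrease faster than any power of $n$. Integration over $y'$ defines the $Q_j$ and gives

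$$\Phi_n(C_M)=\nu_{n,k}(M)+o\big(n^{-(k-1)/2}\big)$$

uniformly in $M$. The same calculation for $\Phi$, up to degree $1$, gives $\Phi(C_M)=\nu_{n,1}(M)+O(n^{-1/2})$. ■

**Proof of Theorem 2.** We may assume that $\psi(Z)$ has mean $0$ and unit covariance matrix. In case (iii) we take for $\psi(Z)$ an orthonormal basis of the span of the centred derivatives of orders $1$ and $2$. Put $W_i=\psi(Z_i)$ and $\varrho_n=n^{-1/2}\log n$.

Form the TAYLOR polynomial of degree $K$ at $0$ of $\frac1n\sum_i\nabla\tilde f(w,Z_i)$, and replace its coefficients of degree $K$ by their expectations. The result has the form $\Pi(w,\bar W_n)$ with a non-random polynomial map $\Pi$. Optimality of $x_0$ gives $\Pi(0,0)=0$, and $\nabla_w\Pi(0,0)=A$. The implicit function theorem yields an analytic map $h$ with $h(0)=0$ and $\Pi(h(v),v)=0$. For small $w$ and $v$,

$$\|w-h(v)\|\le c\,\|\Pi(w,v)\| .$$

Moreover $h'(0)\psi(Z)=-A^{-1}\nabla\tilde f(0,Z)$, so that $h'(0)h'(0)^T=A^{-1}\Sigma A^{-1}$.

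Fix a small $\varepsilon_0>0$. By (A 2.1) and (10), the following hold outside an event of probability $o(n^{-(k-1)/2})$:

* $x_n=\Psi(w_n)$ with $\|w_n\|<\varepsilon_0$;
* the averages of the $W_i$, of the $R(Z_i)$ and of the derivatives of order $K+1$ at $0$ differ from their expectations by at most $c\varrho_n$.

Since the gradient of the sampled objective vanishes at $w_n$, TAYLOR's formula then gives

$$\|w_n-h(\bar W_n)\|\le c\,\|\Pi(w_n,\bar W_n)\|\le c\,(\varrho_n+\|w_n\|)\,\|w_n\|^K.$$

We have $\|h(\bar W_n)\|\le c\varrho_n$. For small $\varepsilon_0$ it follows first that $\|w_n\|\le c\varrho_n$, and then that $\|w_n-h(\bar W_n)\|\le c\varrho_n^{K+1}$. Thus Lemma 2 applies with $a=K/2+1/4$.

By Theorem 1 (i),

$$\omega_n(\varepsilon)\le n^{d/2}\lambda\big(S\cap B(n^{-1/2}\log^2n)\big)+c\,n^{d/2}\varepsilon^\alpha.\tag{14}$$

If $\Gamma$ is strictly saddle-shaped, Theorem 1 (ii) gives, for large $n$,

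$$\omega_n(\varepsilon)\le c\sqrt n\,\varepsilon\qquad(\varepsilon\le n^{-1/2}).\tag{15}$$

Now (i) follows from (9) and (14), (ii) from (9) and (15), and (iii) from (8) and (15). ■

We turn to the converse. For a compact set $F$, let $N(F,\varepsilon)$ be the least size of an $\varepsilon$-net in $F$. Call $F$ *thin* if

$$\liminf_{\varepsilon\to0}\frac{\log N(F,\varepsilon)}{\log(1/\varepsilon)}=0 .$$

Cartesian powers and LIPSCHITZ images of a thin set are thin. Call a distribution *thin* if it is concentrated on the union of an increasing sequence of thin sets. Discrete distributions are thin, so $x_n$ has a thin distribution whenever $Z$ is discrete.

**Theorem 3:** (i) *Suppose that $\Gamma$ is not saddle-shaped at $x_0$. Then there is a number $\vartheta$, depending only on $\Gamma$ and $x_0$, such that*
$$\liminf_{n\to\infty}n^{\vartheta}\Delta_{n,k}>0$$
*for all $k$, $\varphi$, $Q_j$ and all random points $x_n\in\Gamma$ with thin distributions. If, in addition, $H(\pi)$ is definite for some $\pi$ and $x_n\to x_0$ in probability, then $\Delta_{n,k}\to1$.*

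(ii) *For every $\Gamma$ and $x_0$ as in Section 1 there are two programs that satisfy* (A 2.1)–(A 2.4) *for all $k$ and $K$, with $\psi(Z)=Z$, and whose solutions $x_n$ have thin distributions. In the first, $f$ is quadratic. In the second, $f(\cdot,z)$ is $C^\infty$ and $Z$ is uniformly distributed on a cube, so that* (D) *holds.*

Part (i) develops the classical observation that the convex hull of a sample from the uniform distribution on a circle has empirical measure one and true measure zero (cf. [11], [15]).

**Proof.** (i) Call a compact convex set $D\subset U$ *supported* if each of its points maximizes some function $u^T\Psi$, $u\in V_1$, over $D$. We first show that for such a set

$$\Delta_{n,k}\ge\max\Big\{P\{x_n\in\Psi(D)\},\ \tfrac12|\nu_{n,k}(\Psi(D))|\Big\}.\tag{16}$$

For every $(u,w)\in V_1\times\operatorname{cl}U$, some directional derivative of $u^T\Psi$ of positive order is non-zero at $w$. Suppose that the $m$-th derivative of a function of one variable is bounded away from zero on an interval. Then the set where the function has modulus at most $\varepsilon$ has length $O(\varepsilon^{1/m})$. Compactness and FUBINI's theorem therefore give a $\beta>0$ with

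$$\lambda\{w\in U\mid|u^T\Psi(w)-b|\le\varepsilon\}\le c\,\varepsilon^\beta\qquad\text{for all }u\in V_1,\ b\in R.\tag{17}$$

Let $F\subset\Psi(D)$ be thin, and suppose that $\Psi(w)\in\operatorname{conv}F$. Projection onto the tangent space shows that $w\in D$. Write $\Psi(w)$ as a convex combination, with positive weights, of affinely independent points of $F$. All of them lie in a hyperplane of $x_0+V$ that supports $\Psi(D)$ at $\Psi(w)$, so there are at most $\dim V$ of them.

Replace these points by points of an $\varepsilon$-net. We see that $\Psi(w)$ is within distance $\varepsilon$ of one of at most $N(F,\varepsilon)^p$ hyperplanes of $x_0+V$, which depend only on the net. By (17),

$$\lambda\big(\Psi^{-1}(\operatorname{conv}F)\big)\le\liminf_{\varepsilon\to0}c\,N(F,\varepsilon)^p\varepsilon^\beta=0 .$$

Now let the distribution of $x_n$ be concentrated on the union of thin sets $F_1\subset F_2\subset\dots$. Put

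$$M_1=\operatorname{conv}\Psi(D),\qquad M_2=\bigcup_j\operatorname{conv}(F_j\cap\Psi(D)).$$

Both are convex BOREL sets, and both contain $x_n$ with probability $P\{x_n\in\Psi(D)\}$. But $\nu_{n,k}(M_1)=\nu_{n,k}(\Psi(D))$ and $\nu_{n,k}(M_2)=0$. This proves (16).

If $\Gamma$ is not saddle-shaped, then by (F2) every ball $B(r)$ meets the interior of $S$. For $w\in S$, consider the supremum of the radii $\varrho\le1$ for which $w$ maximizes some $u^T\Psi$, $u\in V_1$, over $U\cap B(w,\varrho)$. This is a positive definable function of $w$. By (F2) it is bounded away from zero on some open subset of $B(r)\cap S$. Hence $B(r)$ contains a supported closed ball of positive radius.

The supremum of the radii of such balls is a positive definable function of $r$. By (F3) it exceeds $r^\theta$ for some $\theta$ and all small $r$. Take $r=n^{-1/2}$. We obtain supported balls $D_n$ with

$$\nu_{n,k}(\Psi(D_n))\ge c\,n^{-(\theta-1)d/2}$$

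for large $n$. So (16) gives the first assertion, with $\vartheta=(\theta-1)d/2$.

For $u=\sum\pi_i\nabla g_i(x_0)$, the Hessian of $u^T\Psi$ at $0$ is $-H(\pi)$. If it is definite, one of the functions $\pm u^T\Psi$ is strictly concave on a closed ball $D$ about $0$. By adding a linear function $v^Tw=(Jv)^T(\Psi(w)-x_0)$ we can make any given point of $D$ its maximizer. Thus $D$ is supported, and (16) gives $\liminf\Delta_{n,k}\ge1$. On the other hand, $\nu_{n,k}$ differs from a probability measure by $o(1)$ in total variation, so $\limsup\Delta_{n,k}\le1$.

(ii) We may assume that $x_0=0$. Let $\chi$ be a smooth function on $R^p$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Put $\chi_j(x)=\chi(2^jx)-\chi(2^{j+1}x)$. Let $[z]_j$ arise from $z\in R^p$ by rounding each coordinate down to a multiple of $2^{-j^2}$. Define

$$f_1(x,z)=\tfrac12\|x\|^2-z^Tx,\qquad f_2(x,z)=f_1(x,z)+\sum_{j\ge j_0}\chi_j(x)\,x^T(z-[z]_j).$$

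The derivatives of order $m$ of the $j$-th summand are $O(2^{jm-j^2})$, uniformly in $z$. So $f_2-f_1$ is $C^\infty$ in $x$ with bounded derivatives, all of which vanish at $0$. Its $C^2$-norm tends to zero as $j_0\to\infty$.

We can therefore choose $j_0$, an open ball $U_0\subset U$ about $0$, and $\varepsilon_0>0$ such that:

* $|f_2-f_1|\le\frac14\|x\|^2$;
* for $\|z\|\le\varepsilon_0$, the Hessians of both functions $f_i(\Psi(\cdot),z)$ have eigenvalues at least $\frac12$ on $U_0$;
* $4\varepsilon_0<2^{-j_0}$ and $\Gamma\cap\{\|x\|\le4\varepsilon_0\}\subset\Psi(U_0)$.

Let $Z$ be centred, with $\|Z\|\le\varepsilon_0$, and let it satisfy CRAMÉR's condition. For both objectives, $0$ is the only solution of $(P)$. Comparison with $x=0$ gives $\|x_n\|\le4\|\bar Z_n\|$. Hence $x_n$ lies in $\Psi(U_0)$ and is unique, and (A 2.1) follows from HOEFFDING's inequality. The derivatives at $0$ are affine in $Z$ and $A$ is the unit matrix, so (A 2.2)–(A 2.4) hold as well.

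For $f_1$, strong convexity shows that $x_n$ is a LIPSCHITZ function of the sample. It remains to find a $Z$ with thin support. BLUHM [5] constructed a probability measure whose FOURIER transform vanishes at infinity and which is carried by

$$\bigcap_{j\ge1}\ \bigcup_{\substack{M_j\le m\le2M_j\\ m\text{ prime}}}\big\{t\in[0,1]\ \big|\ \operatorname{dist}(mt,\mathbb Z)\le m^{-1-j}\big\}$$

for a suitable increasing sequence $(M_j)$. The $j$-th union consists of $O(M_j^2)$ intervals of length at most $2M_j^{-2-j}$, so this set is thin. We take the coordinates of $Z$ to be independent, each with a centred and rescaled copy of this distribution.

For $f_2$, let $Z$ be uniform on a small cube centred at $0$. For $0<\|x\|<2^{-j_0}$ the $\chi_j$, $j\ge j_0$, form a locally finite partition of unity. If $x_n\ne0$, the objective of $(P_n)$ therefore coincides near $x_n$ with a function

$$\tfrac12\|x\|^2-\sum_{j=j_0}^{j_1}\chi_j(x)\,x^Tb_j$$

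with rational vectors $b_j$. The point $x_n$ is a strict local minimizer of this function on $\Gamma$. There are countably many such functions, and each has at most countably many strict local minimizers. So $x_n$ has a discrete distribution. ■

Theorems 2 and 3 together answer the question of Section 1.

**Corollary:** *The set $\Gamma$ is saddle-shaped at $x_0$ if and only if every program satisfying* (A 2.1)–(A 2.4) *for all $k$ and $K$ admits an expansion (1) of every order $k\ge2$. The same is true if CRAMÉR's condition is replaced by* (D).

The expansion can break down at any prescribed order.

**Example 2:** Let $m\ge2$ and $x_0=0$, and let $\Gamma\subset R^3$ be the graph of

$$F(w)=w_2^2-w_1^4+w_1^2w_2^{2m}.$$

At a support point the Hessian of $F$ is semidefinite. Since $F_{22}\ge2$ and $F_{11}=2w_2^{2m}-12w_1^2$, this forces $|w_1|\le|w_2|^m$. The first term in Theorem 2 (i) is thus $O(n^{-(m-1)/2}\log^cn)$, and under its assumptions (1) holds for $k<m$.

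On the rectangle $r/2\le w_2\le r$, $|w_1|\le(r/2)^m/4$, we have $F_{11}\ge w_2^{2m}\ge F_{12}^2$ for small $r$. So $F$ is convex there, and the rectangle is supported. With $r=n^{-1/2}$, (16) gives $\Delta_{n,k}\ge c\,n^{-(m-1)/2}$ for the programs of Theorem 3 (ii). Hence (1) fails for them for all $k\ge m$.

## 4. Estimated Parameters

Now let the objective depend on an unknown parameter $\eta$, while $\Gamma$ stays fixed. We consider

$$(P_y)\quad\min_{x\in\Gamma}f(x,y),$$

a measurable selection $\hat x(y)$ of solutions with $\hat x(\eta)=x_0$, and estimators $Y^n$ of $\eta$. The quantity $\Delta_{n,k}$ now refers to $x_n=\hat x(Y^n)$. Put $\tilde f(w,y)=f(\Psi(w),y)$.

**Theorem 4:** *Let $k\ge2$ and $a\ge1$, and suppose that:*

(A 4.1) *$f$ is $C^\infty$ near $(x_0,\eta)$, the selection $\hat x$ is continuous at $\eta$, and $\nabla^2_{ww}\tilde f(0,\eta)$ is non-singular.*

(A 4.2) *There are vectors $W_i$ as in Lemma 2 and a $C^\infty$ map $G$ with $G(0)=\eta$ such that $\|Y^n-G(\bar W_n)\|\le cn^{-a}$ outside an event of probability $o(n^{-(k-1)/2})$.*

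(A 4.3) *The matrix $\nabla^2_{wy}\tilde f(0,\eta)\,G'(0)$ has rank $d$.*

*Then the following statements hold, with suitable $\varphi$ and $Q_j$ in* (i) *and* (ii).

(i) *If $\Gamma$ is saddle-shaped at $x_0$, $W_1$ satisfies CRAMÉR's condition and $a>(d+k-1)/(2\alpha)$, then (1) holds.*

(ii) *If $\Gamma$ is strictly saddle-shaped at $x_0$, then $\Delta_{n,1}=O(n^{-1/2})$. If moreover $W_1$ satisfies CRAMÉR's condition and $a>k/2$, then (1) holds.*

(iii) *If $\Gamma$ is not saddle-shaped at $x_0$, round $Y^n$ to a grid of mesh $e^{-n}$. The rounded estimators still satisfy* (A 4.2), *but for them $\liminf n^\vartheta\Delta_{n,k}>0$, whatever $\varphi$ and $Q_j$ are. Here $\vartheta$ is the number from Theorem 3.*

**Proof.** By (A 4.1) and the implicit function theorem, $\hat x(y)=\Psi(\hat w(y))$ near $\eta$, where $\hat w$ is $C^\infty$ and

$$\hat w'(\eta)=-\nabla^2_{ww}\tilde f(0,\eta)^{-1}\,\nabla^2_{wy}\tilde f(0,\eta).$$

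By (A 4.2) and (A 4.3), Lemma 2 applies with $h=\hat w\circ G$. Assertions (i) and (ii) follow from (8), (9), (14) and (15). Rounding changes $Y^n$ by $O(e^{-n})$ and makes $x_n$ discrete, so (iii) follows from Theorem 3 (i). ■

**Remarks:** 1. On a strictly saddle-shaped set, Theorem 4 (ii) tolerates a remainder of the size admitted in [17, (A 5.3)]. On a sphere, by Theorem 3 (i), rounding the estimator to any finite precision already destroys the first-order approximation.

2. The exponent $\alpha$ comes from a compactness argument, and we have no explicit value for it. For saddle-shaped sets that are not strictly saddle-shaped, the least admissible $K$ in Theorem 2 and the least admissible $a$ in Theorem 4 are therefore not determined here.
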